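# Constraint Generation for Stochastic Shortest Path Problems with a Tight Bound on Q-value Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

CG-iLAO\*, due to Schmalz and Trevizan, solves Stochastic Shortest Path problems (SSPs) by adding actions to its search only on demand. It is proved optimal in the limit of vanishing tolerance, with no bound on the number of Q-values it computes. We present GapCG, a deterministic constraint-generation algorithm that returns a proper policy within a factor $1+\delta$ of optimal, for any admissible heuristic. Its work is bounded separately for each action. An action that the heuristic shows to be too expensive is evaluated at most once. Any other action $a$ at a state $s$ is evaluated $O\big(\frac{V^*(s)}{C(s,a)}\ln\frac{eD}{\delta V^*(s)}\big)$ times, where $D$ is a crude upper bound on costs-to-go. The running time is therefore nearly linear in the size of the explored problem and logarithmic in $1/\delta$. The guarantee also holds for minimax problems with imprecise probabilities. For those we prove that no algorithm, even a randomised one, improves the worst-case number of Q-value computations by more than a constant factor.

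## 1 Introduction

In a Stochastic Shortest Path problem [1], an agent must reach a goal at least expected cost, using actions with random outcomes. Heuristic-search algorithms such as iLAO\* [7] and LRTDP [3] use a lower bound on the cost-to-go to avoid most states. At the states they do visit, they evaluate every action in every backup.

Schmalz and Trevizan [16] address this with CG-iLAO\*, which treats actions as constraints of a linear program and generates them when they are violated. Their main theorem states that CG-iLAO\* returns an optimal policy as its residual tolerance $\epsilon$ tends to zero. The theorem leaves three questions open.

- **Accuracy.** The proof assumes that every change in value is tracked, that is, that a second tolerance $\eta$ is zero. Its error term is $\epsilon$ times the largest expected run length over all proper policies and all goal sets.
- **Work.** The savings in actions and Q-values are measured experimentally. They are not bounded for general heuristics.
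- **Generality.** Models with imprecise probabilities, where each Q-value requires solving a maximisation problem, are left as future work.

We answer all three with a new algorithm, GapCG. It keeps an interval for the cost of each action. From an action, it descends only to successors whose intervals are relatively wider than the action's own. This rule keeps the search out of cycles, and it makes every visit to an action shrink that action's interval. The policy envelope is traversed only once.

The standard bound for this family of planners [2, 3] is quadratic in the number of explored states and linear in $1/\epsilon$. Value iteration is linear in the problem size and logarithmic in the accuracy, but it processes the whole problem. GapCG attains the rate of value iteration while paying only for the part it explores.

The paper is organised as follows.

- Section 2 defines the model.
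- Section 3 shows that CG-iLAO\* itself cannot satisfy our bounds.
- Section 4 presents GapCG and proves the main result, Theorem 1.
- Section 5 proves the matching lower bound, Theorem 2.
- Section 6 discusses related work.
- Sections 7 and 8 conclude and list open questions.

## 2 Background

We treat ordinary SSPs and SSPs with imprecise probabilities [20] together.

**Definition 1 (SSP with imprecise probabilities).** A problem consists of:

- a finite set of states $S$, goals $G\subset S$ and an initial state $s_0\notin G$;
- a finite nonempty set of actions $A(s)$ for each $s\notin G$;
- costs $C(s,a)>0$;
- a nonempty compact set $\mathcal P(s,a)$ of distributions over $S$ for each action.

Whenever $a$ is applied in $s$, an adversary picks the distribution of the next state from $\mathcal P(s,a)$. We write $\mathrm{succ}(s,a)$ for the union of the supports. The problem is an *ordinary SSP* if every $\mathcal P(s,a)$ is a singleton.

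For a value function $V\ge 0$, let
$$Q_V(s,a)=C(s,a)+\max_{p\in\mathcal P(s,a)}\sum_{s'}p(s')V(s'),$$
with $0\cdot\infty=0$. This is nondecreasing in $V$. A *Q-value computation* returns $Q_V(s,a)$ and a maximising $p$, for one pair $(s,a)$ and one finite $V$.

The *envelope* of a policy $\pi$ is the set of states reachable from $s_0$ through the sets $\mathrm{succ}(s,\pi(s))$. The policy is *closed* if it is defined on all non-goal states of its envelope. It is *proper* if it reaches a goal with probability 1 against every adversary. Its worst-case expected cost from $s$ is $V^\pi(s)$. The following fact is standard.

**Lemma 1.** Let $X\subseteq S$ and $W:X\to[0,\infty)$. Suppose that every non-goal $s\in X$ has $\mathrm{succ}(s,\pi(s))\subseteq X$ and $W(s)\ge Q_W(s,\pi(s))$. Then $V^\pi\le W$ on $X$, and $\pi$ is proper from every state of $X$.

*Proof.* By induction on $k$, the expected cost of the first $k$ steps from $s\in X$ is at most $W(s)$ against every adversary. Let $k\to\infty$. Costs are bounded away from zero, so the expected number of steps is finite. ∎

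Let $V^*$ be the increasing limit of value iteration started from zero. It vanishes on goals and satisfies $V^*(s)=\min_a Q^*(s,a)$ elsewhere, where $Q^*=Q_{V^*}$. The $k$-th iterate is a cost that the adversary can force in $k$ steps, so $V^*\le V^\pi$ for every $\pi$. By Lemma 1, a greedy policy attains $V^*$ wherever it is finite. Hence $V^*$ is the optimal cost-to-go. We write $B=\max_s V^*(s)$.

Throughout, $h$ is a finite admissible heuristic, meaning $0\le h\le V^*$. It need not be monotonic.

**Definition 2 ($\delta$-optimal policy).** A closed policy $\pi$ is *$\delta$-optimal* if it is proper and $V^\pi(s)\le(1+\delta)V^*(s)$ at every state of its envelope.

**Definition 3 (Relative suboptimality).** If $B<\infty$, let $\Delta(s,a)=Q^*(s,a)/V^*(s)-1$. Let $\Delta_{\min}$ be its least positive value, or $\infty$ if there is none.

## 3 CG-iLAO\*

CG-iLAO\* [16, Algorithm 2] maintains a value function $V$, a policy, and a partial SSP containing some of the actions. Each iteration has three stages.

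1. It expands the fringe states of the policy's envelope with their greedy actions.
2. It backs up the envelope in post-order. It repeats this pass while there is no fringe state, the policy is unchanged, and the residual exceeds $\epsilon$. A rise of more than $\eta$ in $V(s)$ flags the missing actions of $s$. A fall of more than $\eta$ flags the actions leading to $s$.
3. For each flagged action with $V(s)>Q_V(s,a)+\epsilon$, it adds the action, adopts it in the policy and sets $V(s)$ to $Q_V(s,a)$. It flags the actions leading to $s$ for the next iteration.

It stops after an iteration with no fringe state, no policy change and residual at most $\epsilon$.

**Proposition 1.** The following occur on ordinary SSPs with admissible heuristics, for $0<\epsilon<1$ and $0\le\eta<1$.

- (a) With $n$ actions and $B\le2$, CG-iLAO\* can compute at least $n^2/2$ Q-values.
- (b) With $B=d+2$, it can expand $2^d-1$ states that are reachable only through an action with $Q_h(s,a)>V^*(s)$.
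- (c) If $\eta>0$, its policy can be worse than optimal by any factor, with two non-goal states and costs in $\{1,2\}$.
- (d) If $\eta=0$ and $\epsilon=2^{-k}$ for an integer $k\ge1$, it can fail to terminate in exact arithmetic.

*Proof.* Costs are 1 unless stated otherwise.

(a) Take a chain of $n$ states with $h=0$. Each state moves to the next state or to the goal with equal probability, and the last moves to the goal. Iteration $i$ expands the $i$-th state and backs up the first $i$.

(b) Let $d\ge2$. At $s_0$, action $a$ enters a deterministic chain $x_1,\dots,x_d$. At $x_d$, one action reaches the goal at cost 2. Another reaches a state $w$, whose only action reaches the goal at cost 4.

At $s_0$ there is also an action $b$ of cost 3, leading to the root of a complete binary tree with $d$ levels. Each inner node moves to a uniformly random child, and each leaf moves to the goal. Let $h$ be exact on the tree, and let $h(w)=0$, $h(x_i)=d-i+1$ and $h(s_0)=d+1$. Then $V^*(s_0)=d+2$ and $Q_h(s_0,b)=d+3$.

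The first $d+2$ iterations expand $s_0,x_1,\dots,x_d,w$. The last of them raises all these values by 4. Its third stage then lowers $V(x_d)$ to 2 and switches $s_0$ to $b$. The chain is now outside the envelope, so the correction travels back by one state per iteration. The policy still uses $b$ at the start of each of the next $d$ iterations, and each of these expands one level of the tree.

(c) At $s_0$, action $a$ reaches a state $z$ with probability $\eta$ and the goal otherwise. Action $b$ reaches the goal at cost 2. State $z$ reaches the goal with probability $1/M$ and otherwise stays put. Let $h(s_0)=1$ and $h(z)=0$. The algorithm starts with $a$. Each pass raises $V(z)$ by at most 1 and $V(s_0)$ by at most $\eta$, so $b$ is never flagged. The returned policy costs $1+\eta M$, and $M$ is arbitrary.

(d) Let $s_0$ choose between moving to $s_1$ and moving to $s_2$. Each of these stays put or reaches the goal with equal probability. Let $h(s_0)=1$, $h(s_1)=0$ and $h(s_2)=1/2$. A backup of $s_i$ halves $e_i=2-V(s_i)$, and $s_0$ prefers the state with the larger $e_i$. Iteration 2 ends with $e_1=\epsilon$ and a switch to $s_2$. Iteration 3 ends with $e_2=3\epsilon/4$ and a switch back. Each later iteration halves the larger $e_i$, which makes it the smaller one. So the policy changes in every iteration. ∎

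Part (c) strengthens an example in [16], whose error is large only in absolute terms. Part (d) shows that the termination argument in [16] needs a tolerance on policy changes, although rounding would end this loop in practice. Our proofs do not rely on that argument.

## 4 GapCG

GapCG stores a lower value $L(s)$ and an upper value $U(s)$ for each state it has seen. The initial upper value is a constant $D$, so no informative upper bound is needed. For each action of an expanded state, it stores possibly outdated lower and upper Q-values $q(s,a)$ and $u(s,a)$.

Because $L$ only rises, an outdated $q(s,a)$ remains a valid lower bound. The only constraint that needs attention at $s$ is therefore the one with least $q(s,a)$. The separation oracle is a priority queue at each state, and no predecessor lists are required.

The parameters are the accuracy $\delta\in(0,1]$, the constant $D>0$, and a number $\kappa\in(0,1]$. The last one sets how far an action's cost may rise before the search returns to reconsider it. One may take $\kappa=1/2$. Table entries are created on first use.

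```
GapCG(h, δ, D, κ)
 1  L ← h;  U ← 0 on goals and D elsewhere;  π ← undefined;  E ← {s0}
 2  for each non-goal s in E, in order of insertion:
 3      while U(s) > (1+δ)·L(s):  Refine(s)
 4      if π(s) is undefined:  fail
 5      E ← E ∪ succ(s, π(s))
 6  return π restricted to E

Refine(s)
 7  if s is not expanded:
 8      for a in A(s):  q(s,a) ← Q_L(s,a);  u(s,a) ← C(s,a) + D
 9      L(s) ← max{L(s), min_b q(s,b)};  mark s expanded;  return
10  select a in A(s) with least q(s,a), and add it to the partial SSP
11  r ← u(s,a)/q(s,a) − 1;   t ← q(s,a) + κ·C(s,a)·r/(1+r)
12  x ← Q_L(s,a), attained by the distribution p
13  for s' in succ(s,a):
14      while x < t and U(s') > (1+r)·L(s'):
15          old ← L(s');  Refine(s');  x ← x + p(s')·(L(s') − old)
16  q(s,a) ← Q_L(s,a);   u(s,a) ← Q_U(s,a)
17  L(s) ← max{L(s), min_b q(s,b)}
18  if u(s,a) < U(s):  U(s) ← u(s,a);  π(s) ← a
```

The variables $a,r,t,x,p$ and *old* are local to each call. A call that reaches line 10 is a *step on $(s,a)$*, and $r$ is its *gap*.

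### 4.1 Properties of GapCG and Proof of Correctness

Lemmas 2–6 hold for every $D>0$, even if $B=\infty$. We regard lines 8–9 as one operation, and likewise lines 16–18.

**Lemma 2 (Invariants).** The values $L$ and $q$ never decrease, and $U$ and $u$ never increase. At all times:

1. $h\le L\le V^*$ and $0\le U\le D$.
2. At an expanded state, $Q_h(s,a)\le q(s,a)\le Q_L(s,a)$ and $\min_b q(s,b)\le L(s)$.
3. At an expanded state, $u(s,a)\ge Q_U(s,a)$ and $u(s,a)\ge U(s)$.
4. At a non-goal state, either $\pi(s)$ is undefined and $U(s)=D$, or $U(s)\ge Q_U(s,\pi(s))$.
5. If $D\ge B$, then $U\ge V^*$.

*Proof.* We use induction over the operations. The updates make $L$ nondecreasing and $U$ nonincreasing, so $Q_L$ only rises and $Q_U$ only falls.

The inequalities $q\le Q_L$, $u\ge Q_U$ and $U(s)\ge Q_U(s,\pi(s))$ hold when their left sides are assigned, and therefore persist. On line 8 this uses $U\le D$. It follows that line 16 can only raise $q$ and lower $u$. Also $q\ge Q_h$, because $L\ge h$.

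Lines 9 and 17 give $L(s)\ge\min_b q(s,b)$. They preserve $L\le V^*$, since
$$\min_b q(s,b)\le\min_b Q_L(s,b)\le \min_b Q^*(s,b)=V^*(s).$$
Lines 8 and 18 give $u(s,a)\ge U(s)$. Finally, if $U\ge V^*$, then line 18 assigns a value of at least $Q^*(s,a)\ge V^*(s)$. ∎

**Lemma 3 (Gaps increase along the stack).** Every step has a gap larger than $\delta$, and larger than the gap of the step that called it, if any. Two calls on the same state are never active together. No call is made on a goal.

*Proof.* At the start of a step on $(s,a)$ with gap $r$, Lemma 2 gives $L(s)\ge q(s,a)\ge C(s,a)>0$ and
$$U(s)\le u(s,a)=(1+r)\,q(s,a)\le(1+r)L(s).\tag{1}$$
The call was made because $U(s)>(1+r_0)L(s)$, where $r_0$ is the caller's gap, or $\delta$ for a call from line 3. Hence $r>r_0$, and inductively $r>\delta$.

By monotonicity, $U(s)\le(1+r)L(s)$ holds from then on. This step and all steps nested in it have gaps of at least $r$, so none of them calls $s$ on line 15. A goal has $U=0$ and is never called. ∎

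In particular, $q(s,a)$ and $u(s,a)$ stay fixed during a step on $(s,a)$ until its line 16. The next lemma shows that every step makes progress on its own action, whatever happens in the calls below it.

**Lemma 4 (Progress).** Suppose a step on $(s,a)$ has gap $r$ and ends with stored values $q'$ and $u'$. Then
$$u'-q'\le r\,\big(q'-\kappa C(s,a)\big).\tag{2}$$

*Proof.* Write $c=C(s,a)$. Let $q$ and $u=(1+r)q$ be the stored values at the start of the step.

Line 15 records increases of $L(s')$ over disjoint periods of time, and $L$ never decreases. So throughout the step,
$$x\le c+\sum_{s'}p(s')L(s')\le Q_L(s,a).$$
Consider the moment when line 16 is reached.

*Case $x\ge t$.* Then $q'\ge t$, which means $(1+r)(q'-q)\ge\kappa cr$. Therefore
$$u'\le u=(1+r)q\le(1+r)q'-\kappa cr,$$
which is (2).

*Case $x<t$.* Since $x$ never decreases, each loop on line 14 ended with $U(s')\le(1+r)L(s')$. These inequalities still hold, by monotonicity. Every distribution in $\mathcal P(s,a)$ is supported on $\mathrm{succ}(s,a)$, so $u'-c\le(1+r)(q'-c)$. Thus $u'-q'\le r(q'-c)$, and (2) follows from $\kappa\le1$. ∎

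**Lemma 5 (Number of steps).** Let $v=\min\{V^*(s),D\}$. Suppose every step on $(s,a)$ has gap at least $\lambda\in(0,1]$. Then the number of steps ever started on $(s,a)$ is at most
$$1+\frac{v}{\kappa C(s,a)}\ln\frac{eD}{\lambda v}.$$

*Proof.* Write $c=C(s,a)$, and suppose $N$ steps have been started. Let $q_j,u_j,r_j$ be the stored values and the gap at the start of step $j$. Put
$$w_j=u_j-q_j>0,\qquad y_j=1/r_j=q_j/w_j.$$

When step $j$ starts, $q_j\le L(s)\le V^*(s)$ and $L(s)<U(s)\le D$. Hence $q_j\le v$. Also $u_j\le c+D$ and $q_j\ge c$. Together these give
$$w_j\le\min\{D,\;v/y_j\}.$$

By Lemma 3, step $j$ ends before step $j+1$ starts, and it leaves the values $q_{j+1}$ and $u_{j+1}$. Lemma 4 gives $y_jw_{j+1}\le q_{j+1}-\kappa c$. Since $q_{j+1}=y_{j+1}w_{j+1}$, we obtain
$$\kappa c\le(y_{j+1}-y_j)\,w_{j+1}\le\int_{y_j}^{y_{j+1}}\min\{D,v/y\}\,dy.$$
The last inequality holds because the integrand is nonincreasing. Now sum over $j<N$, using $y_N\le1/\lambda$ and $v/D\le1\le1/\lambda$:
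$$(N-1)\kappa c\le\int_0^{1/\lambda}\min\{D,v/y\}\,dy=v+v\ln\frac{D}{\lambda v}.\qquad∎$$

**Lemma 6 (Termination and soundness).** GapCG terminates. If it fails at a state $s$, then $D\le(1+\delta)V^*(s)$. Otherwise it returns a $\delta$-optimal policy with envelope $E$, and on $E$
$$L\le V^*\le V^\pi\le U\le(1+\delta)L.\tag{3}$$

*Proof.* Each state is expanded at most once. By Lemmas 3 and 5 with $\lambda=\delta$, finitely many steps are started. Every iteration of a while loop starts a call, so the algorithm terminates.

Once line 3 finishes for $s$, the inequality $U(s)\le(1+\delta)L(s)$ holds permanently. All gaps exceed $\delta$, so $s$ is never called again and $\pi(s)$ never changes.

If $\pi(s)$ is undefined at this point, then $D=U(s)\le(1+\delta)V^*(s)$. If no failure occurs, the final set $E$ is the envelope of the returned policy. Lemma 1 then applies with $X=E$ and $W=U$, by part 4 of Lemma 2. This gives properness and (3). ∎

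We can now state the main result. Define
$$\delta(s,a)=\min\big\{1,\max\{\delta,\Delta(s,a)\}\big\}.$$

**Theorem 1.** Consider an SSP, ordinary or with imprecise probabilities, and an admissible heuristic $h$. Let $\delta,\kappa\in(0,1]$ and $D>(1+\delta)B$.

1. GapCG terminates with a $\delta$-optimal policy, certified by (3).
2. It adds an action only if $Q_h(s,a)\le V^*(s)$, and it expands only states reachable from $s_0$ through added actions. An action that is never added incurs at most one Q-value computation.
3. An added action incurs at most
$$4+\frac{3\,V^*(s)}{\kappa\,C(s,a)}\,\ln\frac{eD}{\delta(s,a)\,V^*(s)}$$
Q-value computations.
4. All other work amounts to $O(|\mathrm{succ}(s,a)|+\log|A(s)|)$ arithmetic operations and table accesses per Q-value computation on $(s,a)$.

*Proof.* Part 1 is Lemma 6, since the choice of $D$ rules out failure.

For part 2, an action selected on line 10 has $Q_h(s,a)\le q(s,a)\le L(s)\le V^*(s)$. Every called state other than $s_0$ is a successor of an added action at a previously called state. An action that is never selected is evaluated only on line 8.

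For part 3, each step on $(s,a)$ starts with $u(s,a)\ge Q_U(s,a)\ge Q^*(s,a)$ and $q(s,a)\le V^*(s)$. Its gap is therefore at least $\Delta(s,a)$, and it exceeds $\delta$ by Lemma 3. Apply Lemma 5 with $\lambda=\delta(s,a)$ and $v=V^*(s)$. Each step computes three Q-values, and the expansion computes one.

For part 4, keep the values $q(s,\cdot)$ in a binary heap. A step makes $O(1)$ heap operations and one scan of $\mathrm{succ}(s,a)$. Each iteration of a while loop has constant overhead, which we charge to the call it starts. Line 5 is charged to the step that set $\pi(s)$. ∎

The bound in part 3 does not involve the number of states, the search depth, or the cheapest cost in the problem. For a suboptimal action it stays bounded as $\delta\to0$.

For comparison, take constant $\kappa$ and $D=3B$. On the problems of Proposition 1(a), GapCG computes $O(n\ln(e/\delta))$ Q-values. On those of Proposition 1(b), it never enters the tree and computes $O(d^2\ln(e/\delta))$ Q-values, whereas CG-iLAO\* computes at least $2^d-1$.

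### 4.2 Consequences

The first corollary replaces optimality in the limit by an explicit threshold. It also extends the minimal partial SSP, obtained in [16] for $h=V^*$, to inexact heuristics when optimal actions are unique.

**Corollary 1.** Assume the hypotheses of Theorem 1.

1. If $\delta<\Delta_{\min}$, the returned policy is optimal.
2. If $h\ge V^*/(1+\zeta)$, every added action has $\Delta(s,a)\le\zeta$. If also $\zeta<\Delta_{\min}$ and optimal actions are unique, the added actions are exactly those of the optimal policy on its envelope.

*Proof.* On the envelope, $Q^*(s,\pi(s))\le Q_U(s,\pi(s))\le U(s)\le(1+\delta)V^*(s)$. So $\delta<\Delta_{\min}$ forces $\Delta(s,\pi(s))=0$. Lemma 1 with $W=V^*$ then gives $V^\pi\le V^*$.

For part 2, an added action has $Q^*(s,a)\le(1+\zeta)Q_h(s,a)\le(1+\zeta)V^*(s)$. Under the further hypotheses, every added action is optimal. By Theorem 1, its state lies in the optimal envelope. Conversely, the returned policy is closed and consists of added actions. ∎

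The bound $D$ need not be known, and avoidable dead ends are allowed.

**Corollary 2.** Assume only that $V^*(s_0)<\infty$. Run GapCG with any $D>0$, and after each failure double $D$ and restart. This procedure terminates with a $\delta$-optimal policy. If $B<\infty$, it stops at the latest on the first run with $D>(1+\delta)B$.

*Proof.* By Lemma 6, it suffices to rule out failure for large $D$. Let $\beta>0$ be the least value of $\max_{p\in\mathcal P(s,a)}p(s')$ over all $s$, $a$ and $s'\in\mathrm{succ}(s,a)$.

Suppose a run fails at $z$. Then $U(z)=D$, and $\pi$ leads from $s_0$ to $z$ along a path of at most $|S|$ edges. On each edge from $s$ to $s'$, Lemma 2 gives $U(s)\ge\beta U(s')$. Hence $\beta^{|S|}D\le U(s_0)\le(1+\delta)V^*(s_0)$, which bounds $D$. ∎

On deterministic problems, GapCG obeys the pruning rule of A\* and Partial Expansion A\* [21], up to slack that vanishes with $\kappa$ and $\delta$. Let $g^*(s)$ be the cost of a cheapest path from $s_0$ to $s$.

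**Corollary 3.** Assume the hypotheses of Theorem 1, and that every action has one successor. Then every expanded state $s$, and every added action $(s,a)$, satisfies respectively
$$(1-\kappa)g^*(s)+h(s)\le(1+\delta)V^*(s_0),\qquad (1-\kappa)g^*(s)+Q_h(s,a)\le(1+\delta)V^*(s_0).$$

*Proof.* When a step on $(s,a)$ calls $s'$, we have $C(s,a)+L(s')=x<t\le L(s)+\kappa C(s,a)$. The value $L(s)$ does not change before that step reaches line 17.

Sum these inequalities along the stack, from its first state $z$ to the state $s$ being called. This gives $(1-\kappa)g+L(s)\le L(z)\le V^*(z)$, where $g$ is the cost of the stack path.

The state $z$ lies on the returned plan, so $g^*(z)+V^*(z)\le(1+\delta)V^*(s_0)$. Hence $(1-\kappa)g^*(s)+L(s)\le(1+\delta)V^*(s_0)$ at every call. Finally, $h(s)\le L(s)$, and $Q_h(s,a)\le L(s)$ when $a$ is selected. ∎

## 5 A Matching Lower Bound

On ordinary SSPs, our rate is the best possible for algorithms that reach accurate values by assigning Q-values. Take a unit-cost action that reaches the goal with probability $1/H$ and otherwise stays put. Each assignment multiplies the error by $1-1/H$. Starting from $h=0$, relative error $\delta$ thus takes $\Omega(H\ln(1/\delta))$ assignments.

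With imprecise probabilities, the same bound holds without any restriction on how values are updated. In the next theorem, the algorithm knows the states, costs and successor sets. It accesses $\mathcal P$ through Q-value computations, at any value functions it chooses. All other computation is free.

**Theorem 2.** Let $H\ge2$ and $0<\delta\le1/256$, and let $n$ be a sufficiently large multiple of 20. There is a family of problems with $3n+1$ state-action pairs, costs at least 1, $B\le4H$ and $h=0$, with the following property. Any randomised algorithm that returns a $\delta$-optimal policy with probability at least $1/2$ on each member needs, in the worst case, at least
$$\frac{nH}{320}\ln\frac1\delta$$
Q-value computations.

With $D=9H$ and constant $\kappa$, GapCG solves every member with $O(nH\ln(1/\delta))$ Q-value computations. This follows from Theorem 1, because $v\ln(eD/(\delta v))$ increases with $v$ on $(0,D]$.

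*Proof.* Put
$$\gamma=1-\frac1H,\qquad K=\Big\lfloor\frac H2\ln\frac1{16\delta}\Big\rfloor,\qquad k=\Big\lceil\frac{(K+1)H}{\delta}\Big\rceil.$$
Then $\gamma^K\ge e^{-2K/H}\ge16\delta$ and $K\ge\frac H8\ln\frac1\delta$.

**The family.** The non-goal states are $s_0$, *workers* $1,\dots,n$, and *testers* $z_1,\dots,z_n$. A member is given by a secret chain of distinct workers $i_0=1,i_1,\dots,i_K$.

- State $s_0$ has one action, of cost 1, leading to a uniformly random tester.
- Tester $z_i$ can *enter* worker $i$ at cost $H$, or *leave* for the goal at cost $(2+6\delta)H$.
- Worker 1 reaches the goal at cost $2H$.
- Every other worker has one action, of cost 1, which reaches the goal with probability $1/H$. The adversary may spread the remaining probability uniformly over any $k$ workers. At worker $i_j$ with $j\ge1$, it may instead put all of it on $i_{j-1}$.

Costs and successor sets are the same for all members.

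**A $\delta$-optimal policy reveals the chain.** The value iterates at workers never exceed $2H$, so $B\le4H$. The least worker value $\mu$ satisfies $\mu\ge1+\gamma\mu$, so $\mu\ge H$. Thus $f(i)=V^*(i)-H$ lies in $[0,H]$.

Let $M$ be the average of the $k$ largest values of $f$. The Bellman equations give
$$f(1)=H,\qquad f(i_j)=\gamma\max\{M,f(i_{j-1})\},\qquad f(i)=\gamma M\ \text{ off the chain}.$$
Therefore $M\le\gamma M+(K+1)H/k$, which gives $M\le\delta H$. On the chain, $f(i_j)\ge\gamma^KH\ge16\delta H$.

Entering a worker thus has total cost at most $(2+\delta)H$ off the chain, and at least $(2+16\delta)H$ on it. Moreover,
$$(1+\delta)(2+\delta)<2+6\delta,\qquad(1+\delta)(2+6\delta)<2+16\delta.$$
Every tester lies in the envelope. So a $\delta$-optimal policy leaves at exactly the $K+1$ testers of the chain.

**What a query reveals.** Only queries at workers $2,\dots,n$ depend on the chain. For a queried function $V$, let $T(V)$ be the $k$ workers of largest value, with ties broken by index. The *default answer* uses the uniform distribution on $T(V)$, and the oracle returns it whenever it is maximising.

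A worker outside $T(V)$ has value at most the average over $T(V)$. So an answer differs from the default only if the query is at some $i_j$ with $i_{j-1}\in T(V)$.

**A simulated run.** Fix the coins of an algorithm that makes at most $nK/40$ queries. Draw $i_1,\dots,i_K$ independently and uniformly from the workers. As $n\to\infty$, the sequence $i_0,\dots,i_K$ has no repetition with probability $1-o(1)$.

We simulate the algorithm in stages $\ell=1,\dots,K$. Stage $\ell$ ends with its first query at $i_\ell$ or with its $(n/2)$-th query, whichever comes first. During stage $\ell$, queries at $i_1,\dots,i_\ell$ are answered correctly, using a worker's first occurrence if it repeats. Queries at the remaining workers among $2,\dots,n$ receive the default answer. All other queries, and all queries after stage $K$, are answered correctly.

Condition on $i_1,\dots,i_{\ell-1}$ and on stage $\ell$ not having ended after a given number of queries. The algorithm's next query or output is then determined. The worker $i_\ell$ is uniform over the workers not yet queried in this stage, of which there are at least $n/2$. The later chain entries are independent and uniform. This has three consequences.

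1. The next query is at some $i_j$ with $j>\ell$ and $i_{j-1}\in T(V)$ with probability at most $K\cdot\frac1n\cdot\frac{2k}{n}$. Summing over all queries, the simulated and real runs agree with probability $1-o(1)$.
2. A stage ends within its first $n/20$ queries with probability at most $1/20$. Completing all stages within $nK/40$ queries requires at least $K/2$ such stages. By Markov's inequality, this has probability at most $1/10$.
3. Suppose the algorithm halts during stage $\ell$ with a policy that leaves at exactly $K+1$ testers. The tester of $i_\ell$ is among them with probability at most $2(K+1)/n=o(1)$.

The success probability is therefore at most $1/10+o(1)$, uniformly over the coins. For large $n$, some member is solved with probability below $1/2$. Since $nK/40\ge\frac{nH}{320}\ln\frac1\delta$, the theorem follows. ∎

## 6 Related Work

### 6.1 Lazy Treatment of Actions

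The closest work is CG-iLAO\* [16], from which we take the problem and the view of actions as constraints. CG-iLAO\* lets values become inadmissible and repairs them later. GapCG keeps $L$ admissible by retaining an outdated bound for each action.

Queues of outdated bounds go back at least to Minoux [14]. Related forms of laziness appear in Partial Expansion A\* [21] and in lazy heuristic search for POMDPs [15]. The update of $x$ on line 15 is a small backup in the sense of van Seijen and Sutton [19].

### 6.2 Search with Two Bounds

HSVI [17] and BRTDP [13] follow optimistic actions towards successors with large gaps. IBLAO\* [22] uses relative error bounds. Returning from a call when its cost passes a threshold comes from recursive best-first search [11].

The contraction in the second case of Lemma 4 is the estimate behind Lincoln and Rantzer's rate for value iteration [12]. Hansen and Abdoulahi [6] also use positive costs to certify the quality of a policy.

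The new ingredient here is the use of each action's own gap as the threshold for its successors. This yields Lemmas 3–5 and lets a state's action be fixed permanently.

### 6.3 Complexity Bounds

For monotonic heuristics, Bonet and Geffner [2, 3] bound the number of iterations by $\epsilon^{-1}\sum_s(V^*(s)-h(s))$. Each iteration may search the entire envelope. Bounds for RTDP in discounted and finite-horizon problems [18, 4] are polynomial in the inverse accuracy and do not provide a closed policy. We know of no earlier heuristic-search algorithm for SSPs with a per-action bound like that of Theorem 1.

For explicitly given discounted problems, sampling can improve on value iteration [8, 9, 5]. Those methods process every state and action, and they use the transition probabilities directly. They fall outside the model of Theorem 2. The proof of that theorem adapts the hidden-sequence method from lower bounds in convex optimisation [10].

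## 7 Conclusion

Constraint generation for SSPs admits an explicit guarantee at every accuracy. GapCG returns a certified $\delta$-optimal policy and never adds an action with $Q_h(s,a)>V^*(s)$. It bounds the work on each remaining action by that action's own ratio $V^*(s)/C(s,a)$, times a logarithm. The result covers the minimax models proposed as future work in [16], and for those its worst-case Q-value count is optimal up to a constant factor.

## 8 Future Work

Our results are theoretical. We have not run experiments, and we do not claim that GapCG is cheaper than CG-iLAO\* on every instance. CG-iLAO\* can converge on one action before checking the others, and it would be useful to keep that saving under a worst-case guarantee. Our bounds also require positive costs. Finally, Theorem 2 uses imprecise probabilities and large successor sets, so it does not settle the complexity of problems with few outcomes per action.

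## References

1. D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 1991.
2. B. Bonet and H. Geffner. Faster heuristic search algorithms for planning with uncertainty and full feedback. IJCAI, 2003.
3. B. Bonet and H. Geffner. Labeled RTDP: Improving the convergence of real-time dynamic programming. ICAPS, 2003.
4. Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. NeurIPS, 2019.
5. A. Graur, A. Sidford and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.
6. E. Hansen and I. Abdoulahi. Efficient bounds in heuristic search algorithms for stochastic shortest path problems. AAAI, 2015.
7. E. Hansen and S. Zilberstein. LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, 2001.
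8. Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.
9. Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
10. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
11. R. Korf. Linear-space best-first search. *Artificial Intelligence*, 1993.
12. B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Transactions on Automatic Control*, 2006.
13. H. B. McMahan, M. Likhachev and G. Gordon. Bounded real-time dynamic programming. ICML, 2005.
14. M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. *Optimization Techniques*, 1978.
15. M. S. Saleem, R. Veerapaneni and M. Likhachev. Lazy heuristic search for solving POMDPs with expensive-to-compute belief transitions. arXiv:2506.00285, 2025.
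16. J. Schmalz and F. Trevizan. Efficient constraint generation for stochastic shortest path problems. *Artificial Intelligence*, 2026. doi:10.1016/j.artint.2026.104505.
17. T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. UAI, 2004.
18. A. Strehl, L. Li and M. Littman. PAC reinforcement learning bounds for RTDP and Rand-RTDP. AAAI Workshop on Learning for Search, 2006.
19. H. van Seijen and R. Sutton. Planning by prioritized sweeping with small backups. ICML, 2013.
20. C. White and H. Eldeib. Markov decision processes with imprecise transition probabilities. *Operations Research*, 1994.
21. T. Yoshizumi, T. Miura and T. Ishida. A\* with partial expansion for large branching factor problems. AAAI, 2000.
22. H. Warnquist, J. Kvarnström and P. Doherty. Iterative bounding LAO\*. ECAI, 2010.
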